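\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\e{\varepsilon}
\def\K{\mathcal{K}}
\def\Mr{M_{\mathrm{rec}}}
\def\Mb{M_{\mathrm{bit}}}

\begin{document}

\title{Memory Bounds for the Computation of\\
Combined Caputo Derivatives of Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of the past must be stored to evaluate, with uniform error $\e$,
the Caputo derivative of order $\alpha(t,\tau)\in(n-1,n)$ of every function with
$|x^{(n)}|\le1$. Suppose that the order is continuous and, uniformly in $t$, analytic
or of Gevrey index less than $2$ in the integration variable $\tau$. We prove that the
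least number of stored reals, depending continuously on the data, is asymptotic to
$\ln^2(1/\e)/(2\pi^2\mu_*)$, where $\mu_*=n-\max_t\alpha(t,t)$. A system of linear
differential equations attains this value. Corresponding formulas are obtained for the
number of bits and for the combined Caputo derivative. For orders of class $C^r$ in
$\tau$, the lower bound holds with the extra factor $r/(\mu_*+r)$, which cannot be
improved in general. Examples show that the formula can fail at Gevrey index $2$, and
that continuity of the order alone gives no bound on the memory.
\end{abstract}

\section{Introduction}

Fractional derivatives are nonlocal operators. The left Caputo derivative of a function
at time $t$ involves its whole past, the right one involves its whole future, and the
combined Caputo derivative \cite{MT} involves both. This explains their use in models
with memory, and it is also the main obstacle to computing them.

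The order of differentiation may itself vary \cite{SR}, and it may depend on both the
current time $t$ and the integration variable $\tau$ \cite{LH}. Tavares, Almeida and
Torres \cite{TAT} defined higher-order combined Caputo derivatives, for functions of class
$C^n$ and arbitrary continuous orders $\alpha(t,\tau)$, and studied the associated
variational problems. They also gave \textsf{Chebfun} routines for these operators.
The routine for the left derivative keeps the function available on all of $[a,t]$ and
computes a new integral over that interval for each $t$. We ask how far this can be
improved by compressing the past.

For a constant order, quadratures and sums of exponentials reduce the past to
$O(\ln^2(1/\e))$ numbers at accuracy $\e$; see, e.g., \cite{BM,JZZZ,LS}. Zhang, Fang and
Sun \cite{ZFS} extended this technique to orders $\alpha(t)$. Fast schemes are also known
for orders $\alpha(\tau)$ \cite{JWZ} and for variable-order operators of convolution type
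\cite{YZ}. For analytic orders of two variables, interpolation on graded blocks, as in
hierarchical matrices \cite{Hack}, leads to the same order of magnitude. These are upper
bounds. We do not know of earlier lower bounds, or optimal constants, for variable orders.

Our aim is to find the least possible memory $M(\e)$, in the worst case over functions
with $|x^{(n)}|\le1$. The stored numbers may be any continuous functions of the past,
linear or not. Put $\mu_*=n-\max_t\alpha(t,t)$. If $\alpha$ is continuous and, uniformly
in $t$, of Gevrey index $s<2$ in $\tau$, then
\begin{equation}
\label{eq:law}
M(\e)\sim\frac{\ln^2(1/\e)}{2\pi^2\mu_*},\qquad \e\to0.
\end{equation}
This covers every continuous order $\alpha(t)$, every analytic order $\alpha(t,\tau)$, and
the orders in the numerical examples of \cite{TAT}. With less regularity in $\tau$,
formula \eqref{eq:law} can fail in both directions. Some orders of Gevrey index $2$ need
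more memory, and some continuous orders need more than any prescribed amount. On the other
hand, some orders of class $C^r$ need \emph{less} memory than the constant order with the
same $\mu_*$, and we determine the greatest possible saving.

For a constant order, the constant in \eqref{eq:law} is the one expected from Widom's work
on Hankel matrices \cite{Widom} and from rational approximation of powers
\cite{HHT,Stahl}. Our upper bound borrows two ideas from that area: tapered exponential
clustering of nodes \cite{HHT,TNW}, and the splitting of a Cauchy integral into a singular
and a regular part \cite{GT}. The main work is in the lower bound, since the kernel is not
a convolution and is only continuous in $t$. There we combine a separation of scales with
the extremum principle for Caputo derivatives (cf.\ \cite{Luchko}). The passage from
subspaces to nonlinear methods follows \cite{DHM}, and the passage to bits uses classical
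entropy arguments \cite{Lorentz}.

In Section~\ref{sec:FC}, we recall the operators, define the memory, and prove a
representation of the kernel (Lemma~\ref{lem:St}). A recursive method is constructed in
Section~\ref{sec:upper} (Theorem~\ref{thm:upper}). Section~\ref{sec:lower} contains the
lower bounds (Theorem~\ref{thm:lower}) and the resulting asymptotic formulas
(Theorems~\ref{thm:exact} and \ref{thm:comb}). The examples of Section~\ref{sec:ex} show
that these results are sharp, and Section~\ref{sec:conc} concludes.

\section{Caputo derivatives of variable order and their memory}
\label{sec:FC}

Let $n\in\mathbb N$. By an \emph{order} we mean a continuous function
$\alpha:[a,b]^2\to[n-1,n)$ such that $\alpha(t,t)>n-1$ for some $t$. The value $n-1$ is
admitted because the orders in the numerical examples of \cite{TAT} take it. We write
$Y(\nu,z)=z^{\nu-1}/\Gamma(\nu)$ and denote the supremum norm by $\|\cdot\|$.

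\begin{definition}[Caputo derivatives of variable order \cite{TAT}]
Let $\alpha,\beta$ be orders, $\gamma_1,\gamma_2\in[0,1]$ and $x\in C^n([a,b])$.
The left and right Caputo derivatives of $x$ are
\begin{align*}
{}^C_aD_t^{\alpha(\cdot,\cdot)}x(t)
&=\int_a^tY(n-\alpha(t,\tau),t-\tau)\,x^{(n)}(\tau)\,d\tau,\\
{}^C_tD_b^{\beta(\cdot,\cdot)}x(t)
&=(-1)^n\int_t^bY(n-\beta(\tau,t),\tau-t)\,x^{(n)}(\tau)\,d\tau.
\end{align*}
The combined derivative is
$\gamma_1\,{}^C_aD_t^{\alpha(\cdot,\cdot)}x+\gamma_2\,{}^C_tD_b^{\beta(\cdot,\cdot)}x$.
\end{definition}

We treat the left derivative first. Put $u=x^{(n)}$, $\mu=n-\alpha$ and
$\mu_*=\min_t\mu(t,t)\in(0,1)$. The derivative is then
$$
\K u(t)=\int_a^tK(t,\tau)u(\tau)\,d\tau,\qquad K(t,\tau)=Y(\mu(t,\tau),t-\tau).
$$

\begin{definition}[Memory]
\label{def:mem}
The memory $M(\e)$ is the least $N$ with the following property. For every $T\in(a,b)$,
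there are a continuous map $E_T$ from the unit ball of $C([a,T])$ to $\mathbb R^N$ and an
arbitrary map $F_T$ such that
$$
\left|F_T\bigl(E_T(u|_{[a,T]}),\,u|_{[T,b]},\,t\bigr)-\K u(t)\right|\le\e
$$
for all $t\in[T,b]$ and all $u\in C([a,b])$ with $\|u\|\le1$. The bit memory $\Mb(\e)$ is
defined in the same way, with an arbitrary map $E_T$ into $\{0,1\}^N$.
\end{definition}

This definition does not restrict the computing time, nor require the stored numbers to
be updated recursively. Our upper bound for $M$ is attained in a much smaller class.

\begin{definition}[Recursive methods]
A recursive method of size $N$ consists of equations
\begin{equation}
\label{eq:ode}
v_j'(t)=-s_jv_j(t)+B_j(t)u(t),\qquad v_j(a)=0,\qquad j=1,\ldots,N,
\end{equation}
with $s_j\ge0$ and $B_j$ piecewise continuous, and of an output $\sum_jA_j(t)v_j(t)$ with
bounded weights $A_j$. Its error is
\begin{equation}
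\label{eq:err}
\sup_{t\in[a,b]}\int_a^t\Bigl|K(t,\tau)-\sum_jA_j(t)e^{-s_j(t-\tau)}B_j(\tau)\Bigr|\,d\tau.
\end{equation}
We denote by $\Mr(\e)$ the least size of a recursive method with error at most $\e$.
\end{definition}

Taking $E_T=(v_1(T),\ldots,v_N(T))$, we see that $M(\e)\le\Mr(\e)$.

We use two regularity hypotheses. Both concern only the integration variable.
\begin{description}
\item[$(G_s)$] Here $s\ge1$. There is $A$ such that
$|\partial_\tau^k\alpha|\le A^k(k!)^s$ on $[a,b]^2$ for all $k\ge1$.
\item[$(H_r)$] Here $r>0$. With $k=\lceil r\rceil-1$, the derivatives
$\partial_\tau^i\alpha$, $i\le k$, exist and are bounded, and $\partial_\tau^k\alpha$ is
H\"older continuous in $\tau$ with exponent $r-k$, uniformly in $t$.
\end{description}
Thus $(G_1)$ is uniform analyticity in $\tau$, and $(G_s)$ implies $(H_r)$ for every $r$.

Throughout, $L=\ln(1/\e)$ is large. The letters $c$ and $C$ denote positive constants
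independent of $L$. By the mean value theorem, if $0<\vartheta'<\vartheta$, then
\begin{equation}
\label{eq:pert}
|Y(\nu,z)-Y(\nu',z)|\le C|\nu-\nu'|\,z^{\vartheta'-1},
\qquad \nu,\nu'\in[\vartheta,2],\quad 0<z\le b-a.
\end{equation}

\begin{lemma}[Cf.\ \cite{DHM}]
\label{lem:BU}
Let $T\in(a,b)$, and let $\omega\mapsto u_\omega$ be a continuous odd map from the unit
sphere of an $N$-dimensional normed space to the unit ball of $C([a,b])$. Suppose that
every $u_\omega$ vanishes on $[T,b]$ and satisfies $\sup_{[T,b]}|\K u_\omega|>\e$.
Then $M(\e)\ge N$.
\end{lemma}

\begin{proof}
If $E_T$ takes values in $\mathbb R^{N-1}$, the Borsuk--Ulam theorem gives $\omega$ such
that $u_\omega$ and $-u_\omega$ have the same code. They then produce the same output, so
$2|\K u_\omega|\le2\e$ on $[T,b]$. This is a contradiction.
\end{proof}

The next lemma writes the kernel, near the diagonal, as a Stieltjes integral plus a
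holomorphic function. It is used in both the upper and the lower bound.

\begin{lemma}[Representation of the kernel]
\label{lem:St}
Given $A,\vartheta>0$, there are $\delta_0\in(0,1]$ and $c,C>0$ with the following property.
Let $0<\delta\le\delta_0$, and let $\nu$ be a real polynomial with
$\vartheta\le\nu(0)\le1$ and $|\nu'|\le A$ on the complex disc $|z|\le\delta$. Then
$$
Y(\nu(z),z)=\int_0^\delta\frac{m(w)}{z+w}\,dw+R(z)\quad(0<z<\delta),
\qquad m(w)=\frac{\sin\pi\nu(-w)}{\pi}\,Y(\nu(-w),w).
$$
Here $|m(w)|\le Cw^{\nu(0)-1}$, the function $R$ is holomorphic in $|z|<\delta$, and
$|R|\le C/\delta$ in $|z|\le\delta/2$. If also $\nu(0)\le1-\vartheta$, then $m$ is
decreasing and $m(w)\ge cw^{\nu(0)-1}$ on $(0,\delta]$.
\end{lemma}

\begin{proof}
The function $k(z)=Y(\nu(z),z)$ is holomorphic in the disc slit along $[-\delta,0]$.
Since $(\nu(z)-\nu(0))\ln z$ is bounded there, $|k(z)|\le C|z|^{\nu(0)-1}$. The boundary
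values on the slit are
$$
k(-w\pm i0)=-e^{\pm i\pi\nu(-w)}Y(\nu(-w),w).
$$
Cauchy's formula on a keyhole contour gives the representation, with
$R(z)=\frac1{2\pi i}\int_{|\zeta|=\delta}\frac{k(\zeta)}{\zeta-z}\,d\zeta$.
The upper bounds follow. If $\nu(0)\le1-\vartheta$ and $\delta_0$ is small, then
$\sin\pi\nu(-w)\ge c$ and
$$
\frac{w\,m'(w)}{m(w)}=\nu(0)-1+O\bigl(w\ln(2/w)\bigr)<0.
$$
This proves the last assertion.
\end{proof}

\section{A recursive method}
\label{sec:upper}

We begin with a trapezoidal rule whose density of nodes varies linearly. The proof is the
usual residue argument \cite{TW}.

\begin{lemma}
\label{lem:quad}
Let $\Phi$ be a real quadratic polynomial such that
$\Phi(\sigma_\pm)\in\frac12+\mathbb Z$ and $\Phi'\ge\max\{1,|\Phi''|\}$ on
$[\sigma_-,\sigma_+]$. Let $\sigma_j$ be the points of this interval at which
$\Phi\in\mathbb Z$. Let $1\le\theta<\pi/2$ and
$\Omega=[\sigma_-,\sigma_+]+i[-\theta,\theta]$. Then, for every entire function $f$,
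$$
\int_{\sigma_-}^{\sigma_+}f(\sigma)\,d\sigma
=\sum_j\frac{f(\sigma_j)}{\Phi'(\sigma_j)}-\oint_{\partial\Omega}f\Psi\,d\zeta,
\qquad
\Psi(\zeta)=\frac{\cot\pi\Phi(\zeta)}{2i}+\frac{\operatorname{sgn}\operatorname{Im}\zeta}2.
$$
Moreover, $|\Psi(\sigma+iy)|\le Ce^{-2\pi|y|\Phi'(\sigma)}$ on $\partial\Omega$, with an
absolute constant $C$.
\end{lemma}

\begin{proof}
We have $\Phi(\sigma+iy)=\Phi(\sigma)-\Phi''y^2/2+iy\Phi'(\sigma)$. Hence the $\sigma_j$
are the only poles of $\cot\pi\Phi$ in $\Omega$, and their residues give the sum. By
Cauchy's theorem, the second term of $\Psi$ contributes $-\int_{\sigma_-}^{\sigma_+}f$ to
the contour integral.

On $\partial\Omega$, the distance from $\Phi$ to $\mathbb Z$ is at least $1/4$. Indeed,
either $|y|\Phi'(\sigma)\ge1/4$, or the point lies on a vertical side and
$|\Phi''|y^2/2\le1/32$. For $y>0$ we have $\Psi=e^{2\pi i\Phi}/(e^{2\pi i\Phi}-1)$, which
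gives the bound. The case $y<0$ is symmetric.
\end{proof}

\begin{lemma}[Sums of exponentials]
\label{lem:soe}
Fix $\mu_0\in(0,1)$ and $q\in(0,1]$. For large $L$, there are $s_j\ge1$ and
$0<w_j\le s_j^q$ such that
$$
\Gamma(q)z^{-q}=\sum_jw_je^{-s_jz}+h(z)+g(z),\qquad z>0,
$$
where $h$ is a real entire function, $|h(z)|\le Ce^{|z|}$, and
$$
\int_0^\infty z^{\mu_0+q-1}|g(z)|\,dz\le CL^3e^{-L}.
$$
For $0\le\sigma\le L/\mu_0$, at most $1+(L-\mu_0\sigma)^2/(2\pi^2\mu_0)$ of the exponents
satisfy $s_j\ge e^\sigma$.
\end{lemma}

\begin{proof}
We have $\Gamma(q)z^{-q}=\int_{\mathbb R}f$, where $f(\zeta)=\exp(q\zeta-ze^\zeta)$.
Apply Lemma~\ref{lem:quad} with
$$
\Phi(\sigma)=\frac12+\frac{L\sigma-\mu_0\sigma^2/2}{\pi^2},\qquad
\theta=\frac\pi2-\frac1L,\qquad\sigma_-=0.
$$
Take for $\sigma_+$ the largest number not exceeding $(L-\pi^2)/\mu_0$ at which
$\Phi\in\frac12+\mathbb Z$. Then $\mu_0\sigma_+=L+O(1)$. Put $s_j=e^{\sigma_j}$ and
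$w_j=s_j^q/\Phi'(\sigma_j)$. The number of nodes in $[\sigma,\infty)$ is at most
$1+\Phi(L/\mu_0)-\Phi(\sigma)$, which is the stated count.

Let $h$ collect the integral over $(-\infty,0]$ and the contribution of the left side of
$\Omega$. Since $|e^\zeta|\le1$ there, $h$ is entire and has the stated growth. It is real
by symmetry. Let $g$ collect the remaining terms. For $|y|\le\theta$,
$$
\int_0^\infty z^{\mu_0+q-1}|f(\sigma+iy)|\,dz
=\frac{\Gamma(\mu_0+q)\,e^{-\mu_0\sigma}}{(\cos y)^{\mu_0+q}}\le CL^2e^{-\mu_0\sigma}.
$$
The horizontal sides have length $O(L)$, and on them $|\Psi|\le Ce^{-L+\mu_0\sigma}$.
They therefore contribute $O(L^3e^{-L})$. The right side and the half-line
$[\sigma_+,\infty)$ contribute $O(L^2e^{-L})$.
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
If the order satisfies $(G_s)$, then
$$
\Mr(\e)\le\frac{L^2}{2\pi^2\mu_*}+O(L\ln L+L^s).
$$
\end{theorem}

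\begin{proof}
Let $\vartheta=\min\mu$, $d=\lceil L\rceil$ and $\delta=c_0L^{1-s}$. We take the constant
$c_0$ so small that
$$
A(d+1)^{s-1}\delta\le e^{-2},\qquad 2A\delta\le\vartheta/2,\qquad
\delta\le\delta_0(2A,\vartheta).
$$
Let $P_{t,\tau_0}$ be the Taylor polynomial of degree $d$ of $\mu(t,\cdot)$ at $\tau_0$.
By $(G_s)$, it differs from $\mu(t,\tau)$ by at most $e^{-2L}$ when $\tau\in[a,b]$ and
$|\tau-\tau_0|\le\delta$. Since $k!\le d^{k-1}$ for $1\le k\le d$, on the complex disc
$|\tau-\tau_0|\le\delta$ we have
$$
|P_{t,\tau_0}'|\le A\sum_{k\ge1}ke^{-2(k-1)}\le2A.
$$

\emph{The singular part.} Fix $t$. Apply Lemma~\ref{lem:St} to $\nu(z)=P_{t,t}(t-z)$, and
call the resulting functions $m_t$ and $R_t$. Then $|m_t(w)|\le Cw^{\mu_*-1}$. Inserting
Lemma~\ref{lem:soe}, with $q=1$ and $\mu_0=\mu_*$, we get for all $z>0$
$$
S_t(z):=\int_0^\delta\frac{m_t(w)}{z+w}\,dw=\sum_jA_j(t)e^{-s_jz}+h_t(z)+g_t(z),
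\qquad A_j(t)=w_j\int_0^\delta m_t(w)e^{-s_jw}dw.
$$
Here $h_t$ is entire, $|h_t(z)|\le Ce^{|z|}$, and by Fubini's theorem
$$
\int_0^\infty|g_t(z)|\,dz\le C\int_0^\infty z^{\mu_*}|g(z)|\,dz\le CL^3e^{-L}.
$$
The sum is produced by at most $1+L^2/(2\pi^2\mu_*)$ equations \eqref{eq:ode} with $B_j=1$.

\emph{The regular part.} It remains to approximate
$Q_t(\tau)=K(t,\tau)-S_t(t-\tau)+h_t(t-\tau)$. Divide $[a,b]$ into $O(1/\delta)$ cells of
length at most $\delta/100$, independently of $t$. Consider a cell $I$ with left endpoint
$\tau_0<t$.

If $t-\tau_0\le\delta/4$, replace $\mu(t,\cdot)$ on $I$ by $P_{t,t}$. Then $Q_t(\tau)$
becomes $(R_t+h_t)(t-\tau)$. Otherwise, replace $\mu(t,\cdot)$ by $P_{t,\tau_0}$, and note
that $\operatorname{Re}(t-\tau)\ge\delta/8$ when $|\tau-\tau_0|\le\delta/8$. By
\eqref{eq:pert}, these replacements together change $Q_t$ by $O(e^{-2L})$ in $L^1(a,t)$.

In both cases, the new function is holomorphic and bounded by $C/\delta$ in the disc
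$|\tau-\tau_0|\le\delta/8$. Its Taylor polynomial of degree $d$ approximates it on $I$
within $C\delta^{-1}(8/100)^d=O(e^{-L})$. These polynomials are produced by the equations
\eqref{eq:ode} with $s_j=0$ and $B_j(\tau)=\mathbf 1_I(\tau)(\tau-\tau_0)^k$,
$0\le k\le d$. There are $O(L/\delta)=O(L^s)$ such equations.

The error \eqref{eq:err} of the resulting method is $O(L^3e^{-L})$. The same construction,
with $L+4\ln L$ in place of $L$, proves the theorem.
\end{proof}

\begin{remark}
The equations \eqref{eq:ode} just constructed depend on the order only through $\mu_*$,
$\min\mu$, $A$ and $s$. All other information on $\alpha(t,\tau)$ is in the weights
$A_j(t)$.
\end{remark}

\section{Lower bounds and optimality}
\label{sec:lower}

For $\mu_0\in(0,1)$ and $r>0$, define
\begin{equation}
\label{eq:kappa}
\kappa(\mu_0,r)=\frac1{\pi^2}\int_0^{1/\mu_0}\min\{1-\mu_0\sigma,\,r\sigma\}\,d\sigma
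=\frac1{2\pi^2\mu_0}\cdot\frac r{\mu_0+r}.
\end{equation}
We construct a large space of histories, each of which remains visible after time $T$.

\begin{lemma}
\label{lem:main}
Suppose that the order satisfies $(H_r)$. Let $T\in(a,b)$ be such that
$\mu_0=\mu(T,T)<1$, and let $0<\kappa<\kappa(\mu_0,r)$. For every large $L$, there is a
linear space $V\subset C([a,b])$ of functions vanishing on $[T,b]$ such that
$\dim V\ge\kappa L^2$ and
$$
\sup_{[T,b]}|\K u|>e^{-L}\|u\|\qquad\text{for all }u\in V\setminus\{0\}.
$$
\end{lemma}

\begin{proof}
Write $t=T+p$, $\tau=T-y$ and $U(y)=u(T-y)$. Fix a small $\eta>0$. The constants below may
depend on $\eta$.

\emph{Step 1: the space.} For $j\ge1$, put
$$
\sigma_j=j\eta L,\qquad
D_j=\min\{L-\mu_0\sigma_j,\,r\sigma_j\}-\Bigl(2+\frac2{\mu_0}\Bigr)\eta L,\qquad
\lambda_j=\max\{e^{-L},\,e^{-(\mu_0+r)\sigma_j}\}.
$$
We use only the indices with $D_j\ge\eta L$. Their number does not depend on $L$, and they
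satisfy $\sigma_j\le L/\mu_0$. For these indices, let
$$
O_j=[e^{-\sigma_{j+1}},e^{-\sigma_j}],\qquad
J_j=[\sigma_j+2\eta^2L,\ \sigma_{j+1}-2\eta^2L],\qquad h_j=\pi^2/D_j.
$$
Let $\phi(\xi)=\max\{0,1-4|\xi|\}$. Define $V_j$ as the space of functions
\begin{equation}
\label{eq:U}
U(e^{-\xi})=\sum_kc_k\,\phi(\xi/h_j-k),
\end{equation}
with only the terms supported in $J_j$, that satisfy
\begin{equation}
\label{eq:mom}
\int_0^\infty U(y)(\ln y)^i\,dy=0,\qquad 0\le i\le L^{3/2}.
\end{equation}
Then $\dim V_j\ge(1-4\eta)\eta LD_j/\pi^2-O(L^{3/2})$. Let $V$ be the direct sum of the
$V_j$. Comparing with a Riemann sum for \eqref{eq:kappa}, we get $\dim V\ge\kappa L^2$ if
$\eta$ is small and $L$ is large.

\emph{Step 2: negligible terms.} Let $\Omega_j$ be the set of complex numbers at distance
less than $\eta^2L$ from $J_j$. Suppose that $\xi\mapsto F(e^{-\xi})$ extends
holomorphically to $\Omega_j$, with modulus at most $e^{CL}$. Then
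\begin{equation}
\label{eq:negl}
\Bigl|\int F(y)U(y)\,dy\Bigr|\le e^{-cL^{3/2}}\|U\|,\qquad U\in V_j.
\end{equation}
Indeed, $\Omega_j$ contains a Bernstein ellipse of $J_j$ whose parameter $\varrho>1$
depends only on $\eta$. By Bernstein's theorem \cite[Theorem~8.2]{ATAP}, $F(e^{-\xi})$ is
within $2e^{CL}\varrho^{-d}/(\varrho-1)$ on $J_j$ of a polynomial in $\xi$ of degree $d$.
Take $d=\lfloor L^{3/2}\rfloor$ and use \eqref{eq:mom}.

\emph{Step 3: a logarithmic potential.} Let $U\in V_j\setminus\{0\}$, $h=h_j$, and
$$
G(p)=\int\ln(1+p/y)\,U(y)\,dy,\qquad\text{so that}\qquad G'(p)=\int\frac{U(y)}{p+y}\,dy.
$$
For $p\le e^{-\sigma_{j+1}}$, apply \eqref{eq:negl} to $F(y)=p^{-1}\ln(1+p/y)$. For
$p\ge e^{-\sigma_j}$, condition \eqref{eq:mom} lets us replace $\ln(1+p/y)$ by
$\ln(1+y/p)$, and \eqref{eq:negl} applies again. Hence
\begin{equation}
\label{eq:out}
|G(p)|\le e^{-cL^{3/2}}\min\{1,p\}\,\|U\|,\qquad p\in(0,\infty)\setminus O_j.
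\end{equation}

The function $W(\xi)=e^{\xi/2}G(e^{-\xi})$ is the convolution of
$H(\xi)=e^{\xi/2}\ln(1+e^{-\xi})$ with
$$
e^{-\xi/2}U(e^{-\xi})=\sum_kc_ke^{-kh/2}\psi(\xi-kh),\qquad
\psi(\xi)=e^{-\xi/2}\phi(\xi/h).
$$
The classical formula $\int_0^\infty z^{\zeta-1}\ln(1+z)\,dz=\pi/(\zeta\sin\pi\zeta)$,
valid for $-1<\operatorname{Re}\zeta<0$, shows that the Fourier transform of $H$ satisfies
$$
|\widehat H(\omega)|=\frac{\pi}{\sqrt{\omega^2+1/4}\,\cosh\pi\omega}\ge c\,h\,e^{-D_j},
\qquad|\omega|\le\pi/h.
$$
In the same range $|\widehat\psi(\omega)|\ge ch$, because $\psi\ge0$ is supported in
$|\xi|\le h/4$. We apply Plancherel's theorem, keep only $|\omega|\le\pi/h$, and use
Parseval's identity on that interval. Since $\|U\|=\max|c_k|$, this gives
$$
\int_{\mathbb R}W^2\ge c\,h^3e^{-2D_j}\sum_kc_k^2e^{-kh}
\ge cL^{-3}e^{-2D_j-\sigma_{j+1}}\|U\|^2.
$$
By \eqref{eq:out}, the integral of $W^2$ outside $[\sigma_j,\sigma_{j+1}]$ is at most
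$2e^{-2cL^{3/2}}\|U\|^2$. The integral inside is at most $e^{\sigma_{j+1}}\max_{O_j}G^2$.
Therefore
\begin{equation}
\label{eq:G}
G_0:=\max_{O_j}|G|\ge cL^{-3/2}e^{-D_j-\sigma_{j+1}}\|U\|.
\end{equation}
By \eqref{eq:out} again, $|G|\le G_0/2$ outside $O_j$.

\emph{Step 4: the extremum principle.} Let $P_t$ be the Taylor polynomial of degree
$\lceil r\rceil-1$ of $\mu(t,\cdot)$ at $T$, and put
$$
K_0(p,y)=Y\bigl(P_{T+p}(T-y),\,p+y\bigr).
$$
Choose $p\in O_j$ with $|G(p)|=G_0$. Changing the sign of $U$ if necessary, we may assume
that $G(p)=-G_0$.

The polynomial $\nu(z)=P_{T+p}(T+p-z)$ has uniformly bounded coefficients. Since
$p\le e^{-\eta L}$ and $\mu$ is continuous, $|\nu(0)-\mu_0|\le\eta$ for large $L$. So all
the assertions of Lemma~\ref{lem:St} hold, with $\delta$ independent of $L$, and
$$
\int K_0(p,y)U(y)\,dy=\int_0^\delta m(w)G'(p+w)\,dw+\int R(p+y)U(y)\,dy.
$$
The last integral satisfies \eqref{eq:negl}. The function $Z(w)=G(p+w)-G(p)$ is
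nonnegative, is $O(w)$ at $0$, and is at least $G_0/2$ for $w\ge e^{-\sigma_j}$. Since $m$
is positive and decreasing,
$$
\int_0^\delta mZ'\,dw=m(\delta)Z(\delta)+\int_0^\delta(-m')Z\,dw
\ge\frac{G_0}2\,m(e^{-\sigma_j})\ge c\,G_0\,e^{(1-\mu_0-\eta)\sigma_j}.
$$
Now $e^{-D_j-\mu_0\sigma_j}=\lambda_je^{(2+2/\mu_0)\eta L}$ and $\sigma_j\le L/\mu_0$.
Using \eqref{eq:G}, we obtain
\begin{equation}
\label{eq:diag}
\Bigl|\int K_0(p,y)U(y)\,dy\Bigr|\ge cL^{-3/2}e^{(1+1/\mu_0)\eta L}\,\lambda_j\|U\|.
\end{equation}

\emph{Step 5: all scales together.} Let $U=\sum_iU_i\ne0$, with $U_i\in V_i$. Choose $j$
for which $\Lambda=\lambda_j\|U_j\|$ is largest. The supports are disjoint, so
$\Lambda\ge e^{-L}\|U\|$. Let $p\in O_j$ be the point given by Step~4 for $U_j$.

If $i\ne j$, one of the ratios $|e^{-\xi}|/p$ and $p/|e^{-\xi}|$ is at most $e^{-\eta^2L}$
throughout $\Omega_i$. Thus $\ln(p+e^{-\xi})$ extends holomorphically to $\Omega_i$, with
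modulus $O(L)$. Since $P_{T+p}(T-e^{-\xi})$ is bounded there, \eqref{eq:negl} gives
$$
\Bigl|\int K_0(p,y)U_i(y)\,dy\Bigr|\le e^{-cL^{3/2}}\|U_i\|\le\Lambda.
$$

Finally, $(H_r)$ gives $|\mu(t,T-y)-P_t(T-y)|\le Cy^r$. For $p,y\le e^{-\eta L}$, both
exponents lie within $\eta/2$ of $\mu_0$. By \eqref{eq:pert}, for every $i$,
$$
\int|K(T+p,T-y)-K_0(p,y)|\,|U_i(y)|\,dy
\le Ce^{-(\mu_0+r-\eta)\sigma_i}\|U_i\|\le Ce^{\eta L/\mu_0}\Lambda.
$$
Combining these estimates with \eqref{eq:diag}, we find for large $L$
$$
|\K u(T+p)|\ge e^{\eta L/\mu_0}\bigl(cL^{-3/2}e^{\eta L}-C\bigr)\Lambda
>\Lambda\ge e^{-L}\|u\|.
$$
This proves the lemma.
\end{proof}

\begin{theorem}[Lower bounds]
\label{thm:lower}
If the order satisfies $(H_r)$, then
$$
\liminf_{\e\to0}\frac{M(\e)}{L^2}\ge\kappa(\mu_*,r),\qquad
\liminf_{\e\to0}\frac{\Mb(\e)}{L^3}\ge\frac{\kappa(\mu_*,r)}{3\ln2}.
$$
\end{theorem}

\begin{proof}
Let $0<\kappa<\kappa(\mu_*,r)$. Choose $T\in(a,b)$ with $\mu(T,T)$ so close to $\mu_*$
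that Lemma~\ref{lem:main} applies with this $\kappa$. Lemma~\ref{lem:BU}, used on the unit
sphere of $V$, gives $M(\e)\ge\kappa L^2$ for small $\e$.

We turn to the bit memory. Let $L_0$ be a large constant and
$b_k=\exp(-L_0-\sqrt{k/\kappa})$. For each $k\ge1$, Lemma~\ref{lem:main} provides a space
of dimension at least $k$ on which $\sup_{[T,b]}|\K u|>b_k\|u\|$ for $u\neq0$. We can thus
choose, by induction, functions $u_k$ vanishing on $[T,b]$ and points $t_k\in[T,b]$ with
$$
\|u_k\|=1,\qquad\K u_k(t_i)=0\quad(i<k),\qquad|\K u_k(t_k)|\ge b_k.
$$
Let $N=\lfloor\kappa L^2\rfloor$. Consider the functions
$\sum_{k\le N}3\e\,n_kb_k^{-1}u_k$, with integers $0\le n_k\le b_k/(3N\e)$. They lie in the
unit ball. If two choices of integers first differ at the index $k$, the corresponding
derivatives differ by at least $3\e$ at $t_k$. So all these functions have different
codes, and
$$
\Mb(\e)\ln2\ge\sum_{k\le N}\ln\frac{b_k}{3N\e}=\frac\kappa3L^3-O(L^2\ln L).
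$$
It remains to let $\kappa$ increase to $\kappa(\mu_*,r)$.
\end{proof}

\begin{theorem}[Optimal memory]
\label{thm:exact}
If the order satisfies $(G_s)$ with $s<2$, then, as $\e\to0$,
$$
M(\e)\sim\Mr(\e)\sim\frac{\ln^2(1/\e)}{2\pi^2\mu_*},\qquad
\Mb(\e)\sim\frac{\ln^3(1/\e)}{6\pi^2\mu_*\ln2}.
$$
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} by letting $r\to\infty$. The upper
bound for $M$ and $\Mr$ is Theorem~\ref{thm:upper}.

For the bits, fix $T$ and let $X$ be the set of functions
$t\mapsto\int_a^TK(t,\tau)u(\tau)\,d\tau$ on $[T,b]$, with $\|u\|\le1$. It is bounded,
uniformly in $T$. By \eqref{eq:err}, it lies within $e^{-l}$ of a linear space of dimension
at most $N(l)=\Mr(e^{-l})$. By the volume bound for coverings in that space, a subset of
$X$ of diameter at most $\Delta\ge e^{-l}$ splits into at most $(C\Delta e^l)^{N(l)}$ sets
of diameter at most $3e^{-l}$.

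Apply this successively with $l=i\sqrt L$, for $i=1,\ldots,\lceil\sqrt L\rceil+1$. The
final pieces have diameter at most $\e$. The logarithm of their number is at most
$$
\sum_iN(i\sqrt L)\,(\sqrt L+C)\le(1+o(1))\frac{L^3}{6\pi^2\mu_*}.
$$
Let $E_T$ be the index of the piece. The map $F_T$ adds $\int_T^tK(t,\tau)u(\tau)\,d\tau$
to a fixed element of that piece.
\end{proof}

For the combined derivative, information crosses the time $T$ in both directions. Its
\emph{forward memory} is given by Definition~\ref{def:mem}, with the combined derivative in
place of $\K u$. Its \emph{backward memory} is obtained by also exchanging the roles of
$[a,T]$ and $[T,b]$.

\begin{theorem}[Combined derivative]
\label{thm:comb}
Let $\gamma_1,\gamma_2>0$. Suppose that $\alpha(t,\tau)$ and $\beta(\tau,t)$ satisfy
$(G_s)$, with $s<2$, in the variable $\tau$. Then the forward and backward memories of the
combined derivative are asymptotic to
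$$
\frac{\ln^2(1/\e)}{2\pi^2\bigl(n-\max_t\alpha(t,t)\bigr)}\qquad\text{and}\qquad
\frac{\ln^2(1/\e)}{2\pi^2\bigl(n-\max_t\beta(t,t)\bigr)},
$$
respectively. Both values are attained together by one recursive method run forward and
one run backward.
\end{theorem}

\begin{proof}
For $t\ge T$, the right derivative is determined by $u|_{[T,b]}$. Hence the forward memory
equals $M(\e/\gamma_1)$. The reflection $t\mapsto a+b-t$ turns the right derivative into a
left derivative of order $\beta(a+b-\tau,a+b-t)$; cf.\ \cite{CT}. So
Theorem~\ref{thm:exact} applies in both directions. For the last assertion, use
Theorem~\ref{thm:upper} twice, with error $\e/2$.
\end{proof}

\section{Examples}
\label{sec:ex}

Example~\ref{ex:TAT} applies Theorem~\ref{thm:comb}. Example~\ref{ex:cheap} shows that the
constant in the first bound of Theorem~\ref{thm:lower} is best possible.
Examples~\ref{ex:gevrey} and \ref{ex:cont} show the limits of Theorems~\ref{thm:upper}
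and \ref{thm:exact}.

\begin{example}
\label{ex:TAT}
The combined derivative considered numerically in \cite{TAT} has $n=1$, $[a,b]=[0,1]$,
$\alpha(t,\tau)=(t^2+\tau^2)/4$ and $\beta(t,\tau)=(t+\tau)/3$. Its forward memory is
asymptotic to $L^2/\pi^2$, and its backward memory to $3L^2/(2\pi^2)$.
\end{example}

\begin{example}[Orders that are cheaper than a constant order]
\label{ex:cheap}
Let $\mu_0\in(0,1)$, $r>0$ and $\kappa>\kappa(\mu_0,r)$. On a sufficiently short interval,
we construct an order of class $C^r$ in both variables such that $\mu(t,t)\equiv\mu_0$ and
$\Mr(\e)\le\kappa L^2$ for small $\e$.

\emph{The kernel.} Let $q=1-\mu_0$. Choose $r<r_1<r_2$, with $r_2$ close to $r$ and
$r_1-q\notin\mathbb Z$. Repeat the proof of Lemma~\ref{lem:soe} with
$$
\Phi(\sigma)=\frac{r_2\sigma^2}{2\pi^2},\qquad\theta=\frac{\pi r_1}{2r_2},
$$
with a fixed admissible $\sigma_->0$, and with $\sigma_+\to\infty$. We obtain
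$$
\Gamma(q)z^{-q}=\sum_{j=1}^\infty w_je^{-s_jz}+h(z)+g(z),\qquad 0<w_j\le s_j^q.
$$
Here $h$ is entire of exponential type. The function $g$ is the integral of
$-\Psi(\zeta)\exp(q\zeta-ze^\zeta)$ over two horizontal half-lines, on which
$|\Psi|\le Ce^{-r_1\operatorname{Re}\zeta}$.

In this integral, replace $\exp(-ze^\zeta)$ by $\mathcal E(ze^\zeta)$, where
$\mathcal E(w)=e^{-w}-\sum_{0\le l<r_1-q}(-w)^l/l!$. This only moves a polynomial from $g$
to $h$. Then, for all $i\ge0$ and $z>0$,
\begin{equation}
\label{eq:g}
|g^{(i)}(z)|\le C\int_0^\infty v^{q+i-r_1-1}|\mathcal E^{(i)}(zve^{\mathrm i\theta})|\,dv
=C_i\,z^{\mu_0+r_1-1-i},
\end{equation}
the integral being finite because $r_1-q\notin\mathbb Z$. With
$c_*=1/(\Gamma(\mu_0)\Gamma(q))$, define
$$
k(z)=Y(\mu_0,z)-c_*g(z)=c_*\Bigl(\sum_jw_je^{-s_jz}+h(z)\Bigr).
$$

\emph{The order.} By \eqref{eq:g}, $k(z)=Y(\mu_0,z)(1+E(z))$ with
$|E^{(i)}(z)|\le C_iz^{r_1-i}$. The equation $Y(\mu_0+\nu,z)=k(z)$ reads
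$$
\nu-\frac1{\ln z}\ln\frac{\Gamma(\mu_0+\nu)}{\Gamma(\mu_0)}=\frac{\ln(1+E(z))}{\ln z}.
$$
For small $z$, the implicit function theorem gives a solution
$\nu(z)=E(z)F(1/\ln z,E(z))$, with $F$ analytic near the origin. Hence
$|\nu^{(i)}(z)|\le C_iz^{r_1-i}$. Extended by zero for $z\le0$, the function $\nu$ is of
class $C^r$. If $b-a$ is small, then $\mu(t,\tau)=\mu_0+\nu(t-\tau)$ defines an order, and
its kernel is $k(t-\tau)$.

\emph{The method.} Let $z_1=\e^{1/(\mu_0+r_1)}$ and $\Delta f(z)=f(z)-f(z+z_1)$. Fix a
small $\eta>0$ and an integer $m\ge2(\mu_0+r_1)/\eta$. We approximate in $L^1(0,b-a)$ the
three terms of
$$
k=(k-\Delta^mk)+\Delta^mY(\mu_0,\cdot)-c_*\Delta^mg.
$$
The third term has norm $O(\e)$. This follows from \eqref{eq:g}, with $i=0$ for $z\le z_1$
and $i=m$ for $z>z_1$.

The first term is a linear combination of the functions $k(z+iz_1)$, $1\le i\le m$.
Dropping the exponents $s_j>L^2/z_1$ changes it by at most
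$Ce^{-L^2}\sum_js_j^{-\mu_0}=O(\e)$. At most $\Phi(\ln(L^2/z_1))$ exponents remain.

For the second term, apply $\Delta^m$ to the formula of Lemma~\ref{lem:soe}, with
$q=1-\mu_0$. The remainder has norm $O(L^3\e)$. A term with exponent $s$ now has norm at
most $(sz_1)^m$. So the exponents $s\le z_1^{\eta-1}$ can be dropped, at a cost
$O(L^2\e^2)$.

The entire functions that remain are replaced by Taylor polynomials of degree $O(L)$, which
need $O(L)$ equations. The total error is $O(L^3\e)$, and the factor $L^3$ does not affect
the leading term of the size. Counting the exponents, we get
$$
\limsup_{\e\to0}\frac{\Mr(\e)}{L^2}\le\frac1{2\pi^2}\left[\frac{r_2}{(\mu_0+r_1)^2}
+\frac1{\mu_0}\Bigl(1-\frac{(1-\eta)\mu_0}{\mu_0+r_1}\Bigr)^2\right].
$$
The right-hand side tends to $\kappa(\mu_0,r)$ as $\eta\to0$ and $r_2\to r$.
\end{example}

For the last two examples, we prescribe the kernel on a square away from the diagonal. Fix
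$\mu_0\in(0,1)$ and $a<\tau_0<T<t_0<b$ with
$\ln(t_0-\tau_0)\ne\Gamma'(\mu_0)/\Gamma(\mu_0)$, and put $k_0=Y(\mu_0,t_0-\tau_0)$. Near
$(t_0-\tau_0,k_0)$ there is an analytic function $\Theta$, equal to $\mu_0$ at that point,
such that $Y(\Theta(z,k),z)=k$. Take a small square
$Q=[t_0,t_0+\ell]\times[\tau_0,\tau_0+\ell]$, with $\tau_0+\ell<T$. Let $0\le\chi\le1$ be a
cutoff of Gevrey index $2$, equal to $1$ on $Q$ and supported close to $Q$.

For any continuous $\varphi(t,\tau)$ with $\|\varphi\|$ small enough,
$$
\mu=\mu_0+\chi\cdot\bigl(\Theta(t-\tau,k_0+\varphi)-\mu_0\bigr)
$$
defines an order with $\mu_*=\mu_0$ and $K=k_0+\varphi$ on $Q$. If $\varphi$ is of class
$C^r$, or of Gevrey index $s\ge2$, then so is this order.

\begin{example}[The Gevrey index $2$ is critical]
\label{ex:gevrey}
Let $\varphi=\sum_{k\ge1}d_k\cos(2\pi k(t-\tau)/\ell)$, where $d_k>0$ is decreasing and has
a small sum. Consider $u(\tau)=\sum_{k=1}^Nc_k\sin(2\pi k(\tau-\tau_0)/\ell)$ on
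$[\tau_0,\tau_0+\ell]$, extended by zero. For $t\in[t_0,t_0+\ell]$,
$$
\K u(t)=\frac\ell2\sum_{k=1}^Nd_kc_k\sin\frac{2\pi k(t-\tau_0)}\ell.
$$
Parseval's identity and the Cauchy--Schwarz inequality give
$\sup_{[T,b]}|\K u|\ge\ell d_N\|u\|/\sqrt{8N}$. By Lemma~\ref{lem:BU}, $M(\e)\ge N$
whenever $\e<\ell d_N/\sqrt{8N}$.

Take $d_k=d\exp(-\theta k^{1/s})$, with $s\ge2$, $\theta>0$ and $d$ small. The order has
Gevrey index $s$, and
$$
M(\e)\ge(1-o(1))\,(L/\theta)^s.
$$
Since $\theta$ is arbitrary, \eqref{eq:law} can fail for $s=2$. For $s>2$, the term $L^s$
in Theorem~\ref{thm:upper} has the right order. With $d_k=d\,k^{-r-3/2}$ we get an order of
class $C^r$ for which $M(\e)\ge c\,\e^{-1/(r+2)}$.
\end{example}

\begin{example}[Continuous orders admit no bound]
\label{ex:cont}
Let $N_1,N_2,\ldots$ be any positive integers, and let $\zeta$ be the hat function of
height $1$ on $[\tau_0,\tau_0+\ell]$. For $P$ in the unit sphere of the polynomials of
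degree less than $N_k$, put $u_{k,P}=\zeta\tanh(\Lambda_kP)$. By Dini's theorem, we can
choose $\Lambda_k$ so large that $\int u_{k,P}^2>\ell/4$ for all $P$. By compactness, there
are finitely many $P_{k,i}$ such that every $P$ satisfies
$\int u_{k,P}\,u_{k,P_{k,i}}>\ell/4$ for some $i$.

Choose hat functions $\psi_{k,i}$ of height $1$, with pairwise disjoint supports in
$(t_0,t_0+\ell)$. For a small $d>0$, independent of the $N_k$, let
$$
\varphi(t,\tau)=d\sum_k2^{-k}\sum_i\psi_{k,i}(t)\,u_{k,P_{k,i}}(\tau).
$$
This function is continuous. The values of $\K u_{k,P}$ at $t_0$ and at the peak of a
suitable $\psi_{k,i}$ differ by more than $d\ell2^{-k-2}$. By Lemma~\ref{lem:BU},
$$
M(d\ell\,2^{-k-3})\ge N_k\qquad\text{for every }k.
$$
Thus, under the hypotheses of \cite{TAT} alone, the memory can grow faster than any
prescribed monotone function of $1/\e$.
\end{example}

\section{Conclusion}
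\label{sec:conc}

For continuous orders of Gevrey index less than $2$ in the integration variable, we found
the asymptotically least memory needed to evaluate left, right and combined Caputo
derivatives, and a recursive method that attains it. The answer depends only on the largest
value of each order on the diagonal. The index $2$ is critical. For orders of class $C^r$,
we found the best lower bound valid for the whole class. The worst case in that class is at
least a power of $1/\e$, and we have not determined its exponent. All these results concern
storage, in the worst case over $|x^{(n)}|\le1$. The cost of computing the weights $A_j(t)$
and the effect of rounding are not addressed.

\end{document}
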